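# Supervised Learning With Adversarial Features Can Be Exponentially Better Than Any Fixed Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discriminator is often described as a learned loss function. We prove that such a loss can be exponentially more powerful than a loss designed in advance. We construct noiseless regression tasks on which simultaneous gradient descent-ascent, applied to the squared loss plus a Wasserstein term, converges linearly from zero initialization in polynomial time. On the same tasks, sole supervision with noisy gradients retains constant risk for exponentially many steps. The lower bound holds for every architecture, every optimizer and every smooth loss whose number of prediction coordinates is at most a prescribed polynomial. It persists if the learner redesigns its loss a prescribed polynomial number of times. We also characterize when a fixed loss can replace a discriminator. This is always possible for polynomially many label values and for discriminators with one hidden layer. Finally, conditional discriminators can be exponentially more powerful than unconditional ones.

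## I. Introduction

Adding an adversarial term to a supervised objective is standard in image translation, super-resolution and segmentation [3], [4], [5]. The usual explanation, given by Isola et al. [3], is that the discriminator learns a loss that would otherwise have to be engineered by hand.

Rout [1] asked whether the benefit is provable, in risk and in rate of convergence. That paper and its sequel [2] compare upper bounds on gradient norms or iteration counts, which does not order the actual performance of the two methods. No improvement should be expected on every task, since matching the label distribution can increase distortion [6]. Global convergence of adversarial training is known for certain generators [7], [8], and generalization in image translation is studied in [9]. These works do not show that the discriminator is needed.

To show that, it is not enough to beat one loss on one network, because a better loss or network might do as well. The strongest general results suggest that it would. For binary labels, gradient descent on the squared loss with a suitable network simulates every statistical query (SQ) algorithm [10], [11]. For sparse functions, Joshi, Misiakiewicz and Srebro [12] show that the squared loss can be weaker than SQ, but that the $\ell_1$ loss always matches it. Adversarial training with inexact gradients is itself an SQ algorithm, so in these settings it cannot do substantially better than a well chosen fixed loss. This leaves three questions.

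- Can adversarial features beat all fixed losses and all architectures at once?
- Can plain gradient descent-ascent realize the advantage?
- Which discriminators can give such an advantage?

### A. Summary of Contributions

- We define the *capacity* of a loss or discriminator. A discriminator can be replaced by a fixed loss of small capacity exactly when its own capacity is small (Theorem 3.1).
- We give tasks on which losses of small capacity need exponentially many steps, whatever the architecture and optimizer (Theorem 4.1). This holds both for worst-case gradient errors and for Gaussian noise on sampled gradients.
- On the same tasks, gradient descent-ascent on the augmented objective of [1] reaches risk $\varepsilon$ in $\mathrm{poly}\cdot\log(1/\varepsilon)$ iterations (Theorem 4.2).
- The adversarial term alone also fails, as do shallow discriminators. A variant of the task separates conditional from unconditional discriminators (Theorem 4.3).

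Several ingredients have precedents. Hiding a secret behind a learnable key comes from the masked parities of Kasiviswanathan et al. [13], who also relate noisy per-sample access to SQ. Masking with a sum of random entries of a long table comes from bounded-storage cryptography [14], [15]. Our discriminator scores a reconstruction residual, as in energy-based GANs [16], and we use two step sizes, as in [17]. The new observation is that a network communicates with its loss only through its prediction. The loss therefore behaves like an eavesdropper with bounded storage, however large the network is.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector or parameter collection, and for the spectral norm of a linear map. The largest absolute entry is $\|\cdot\|_\infty$. Data $(x,y)\sim\mathcal P$ lie in a finite set $\mathcal X\times\mathcal Y$, and $\mathcal Pq$ means $\mathbb E_{\mathcal P}\,q(x,y)$. All learners know the law of $x$.

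**Features.** Consider a loss $\ell(p;y)$ with predictions $p\in\Omega\subset\mathbb R^m$. The dimension $m$ may exceed that of $y$, which allows auxiliary outputs. The features of $\ell$ are
$$\mathcal F(\ell)=\{y\mapsto\langle v,\nabla_p\ell(p;y)\rangle:\ p\in\Omega,\ \|v\|\le1\}.$$
For a nonsmooth loss, fix a choice of subgradient. The features of a discriminator $g_\psi$ are the functions $y\mapsto\partial_{\psi_j}g_\psi(y)$. For a conditional discriminator $g_\psi(x,y)$, we include these functions for every $x$.

**Access to data.** We use two models. In both, the learner has unlimited computation.

**(A) Approximate gradients.** For a family $\mathcal G$ of functions on $\mathcal Y$, a $\mathcal G$-query picks $g_x\in\mathcal G$ for each $x$ and receives $\mathbb E\,g_x(y)$ within a tolerance $\tau$. For any network $f_\theta$, each coordinate of $\nabla_\theta\mathbb E\,\ell(f_\theta(x);y)$ is an $\mathcal F(\ell)$-query after normalizing the Jacobian. These are the differentiable learning queries of [12].

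**(B) Noisy sample gradients.** The learner picks $p(x)\in\Omega$ and matrices $J(x)$ with $m$ rows and any number of columns. For a fresh sample it receives
$$\operatorname{clip}\big(J(x)^\top\nabla_p\ell(p(x);y)\big)+\mathcal N(0,I),\qquad \operatorname{clip}(v)=v/\max(1,\|v\|).$$
Rescaling and averaging gives minibatch SGD with clipping level $G$, batch size $B$ and Gaussian noise of size $G/\sqrt B$. We include this model because worst-case errors can misrepresent SGD [18].

Some noise is necessary for a lower bound against all architectures. Exact sample gradients can reveal the samples [11], after which the learner could run any algorithm.

**Definition 2.1.** We write $\operatorname{cap}_{K,\epsilon}(\mathcal G)\le b$ if there is a *dictionary* $\mathcal D$ of at most $2^b$ functions $\mathcal Y\to[-1,1]$ such that every $g\in\mathcal G$ is uniformly within $\epsilon$ of some $\sum_{h\in\mathcal D}a_hh$ with $\sum_h|a_h|\le K$.

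**The generator.** Fix an even integer $k\ge2$, an integer $R\ge1$ and a prime $N\ge2^{14}k$. Put $n=\lceil7k\log_2N\rceil$ and identify $\mathbb Z_N$ with $\{0,\dots,N-1\}$. The input $x=(t,z,X,\zeta)$ has independent uniform components
$$t\in\mathbb Z_N,\qquad z\in\mathbb Z_N^k,\qquad X\in\mathbb Z_N^{k\times n},\qquad \zeta\in\{\text{sixth roots of unity}\}^n.$$
Let $e(a)=\exp(2\pi\mathrm i a/N)$. Define a fixed sinusoidal layer $\phi:\mathbb R\to\mathbb R^N$ by
$$\phi_j(a)=\frac1N\sum_{|l|\le(N-1)/2}e\big(l(a-j)\big),\qquad j\in\mathbb Z_N.$$
It has period $N$, sends $j\in\mathbb Z_N$ to the $j$th unit vector, and satisfies $\|\phi\|=1$ and $\|\phi'\|\le\pi$.

Let $\vartheta=(A_1,\dots,A_R,s)$, with *tables* $A_r\in\mathbb R^{n\times N}$ and a *filter* $s\in\mathbb R^n$. For $u\in\mathbb R^k$, define the linear map $W(t,u)\vartheta=(w_0,\dots,w_R)$ by
$$w_r=A_{r+1}\phi(t)+\sum_{j=1}^k(-1)^jA_r\phi(u_j).\tag{1}$$
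Here $A_0=0$, and $A_{R+1}\phi(t)$ means $s$. The generator has parameters $\theta=(\vartheta,c)$, where $c\in\mathbb R^n$, and computes
$$u=z+\tfrac3\pi Xs,\qquad w=W(t,u)\vartheta,$$
$$f_\theta(x)=\big(e(t),\ e(u),\ e^{\mathrm iw_0},\dots,e^{\mathrm iw_R},\ c\odot\zeta\odot e^{\mathrm iw_R}\big)\in\mathbb C^D,$$
where $D=1+k+n(R+2)$. This is a convolution followed by $k+1$ residual blocks with tied weights and a sinusoidal output layer. We call the last $n$ outputs the *head*.

**The task.** The label is $y=f_{\theta^*}(x)$, where the entries of $\vartheta^*$ are $\pm\pi/3$ and those of $c^*$ are $\pm1$. Thus $u$ is an integer vector, and each table masks the next one in (1). We let $\mathcal Y$ consist of the vectors whose first $k+1$ coordinates are $N$th roots of unity and whose other coordinates are sixth roots of unity. The risk is
$$\mathscr R(f)=\frac1D\,\mathbb E\|f(x)-y\|^2 .$$
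The zero predictor has risk $1$, and the target has risk $0$.

**The discriminator.** Its parameter $\psi$ has the same shape as $\vartheta$. It reads the phases $t,u,w$ from its argument and returns
$$g_\psi(y)=\sum_{r,i}\cos\big(w-W(t,u)\psi\big)_{r,i}.$$
It is unconditional and has two hidden layers as a function of the phases. It extends smoothly to $\mathbb C^D$, because $\phi(a)$ is a polynomial in $e(a)$ and its conjugate.

## III. Motivation

### A. When a Fixed Loss Can Replace the Discriminator

The adversarial term uses the data only through the expectations of the discriminator's features. If a fixed loss can estimate these, sole supervision can simulate the adversarial run.

**Theorem 3.1.** *Let $\mathcal G$ be a family of functions $\mathcal Y\to[-1,1]$. Let $K\ge1$, let $\epsilon,\tau\in(0,1]$, and let $b\ge1$ be an integer.*

*(i) If $\operatorname{cap}_{K,\epsilon}(\mathcal G)\le b$, there is a convex loss on $[-1,1]^{b+1}$, with $O(b)$-Lipschitz gradient, that has the following property. Any $\mathcal G$-query can be answered within $3\epsilon$, with probability $1-\alpha$, using $O(K^2\epsilon^{-2}\log(2/\alpha))$ gradient queries of tolerance $\epsilon/K$.*

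*(ii) Conversely, let $\|\nabla_p\ell\|\le1$ and $\operatorname{cap}_{K,\epsilon'}(\mathcal F(\ell))\le b$. Suppose that $\mathcal F(\ell)$-queries of tolerance $\tau$, in any number, suffice to estimate $\mathbb E\,g(y)$ within $\epsilon$ with probability above $1/2$, for every $g\in\mathcal G$ and every distribution. Then*
$$\operatorname{cap}_{4K/\tau,\ \epsilon+4\epsilon'/\tau}(\mathcal G)\le b+1 .$$

*Proof.* (i) Index the dictionary by $\{\pm1\}^b$, and let $h_p$ be its multilinear interpolation to $p\in[-1,1]^b$. Set
$$\ell(p_0,p;y)=p_0h_p(y)+\tfrac b2\big(p_0^2+\|p\|^2\big).$$
The Hessian of the first term has zero diagonal and entries in $[-1,1]$. Hence $\ell$ is convex with $2b$-Lipschitz gradient. Also $\partial_{p_0}\ell(0,p;y)=h_p(y)$.

Approximate $g_x$ by $\sum_ha_h(x)h$. For each $x$, select $\operatorname{sign}(a_h(x))h$ with probability $|a_h(x)|/K$, and the zero function otherwise. This defines an $\mathcal F(\ell)$-query. Its exact value times $K$ lies in $[-K,K]$ and has mean within $\epsilon$ of $\mathbb E\,g_x(y)$. Averaging and Hoeffding's inequality give the claim.

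(ii) Let $\mathcal C$ be the closed symmetric convex hull of $\mathcal F(\ell)\cup\{1\}$. It suffices to show that each $g\in\mathcal G$ is within $\epsilon$ of $(4/\tau)\mathcal C$. Otherwise, separation gives a signed measure $\mu$ with $\|\mu\|_1=1$ and
$$\mu(g)>\epsilon+\frac4\tau\sup_{h\in\mathcal C}|\mu(h)|.$$
In particular, $|\mu(h)|<\tau/4$ on $\mathcal C$. Normalize the positive and negative parts of $\mu$ to probability measures $P_+$ and $P_-$. Then $\|P_+-P_--2\mu\|_1\le2|\mu(1)|$. It follows that $|P_+h-P_-h|<\tau$ on $\mathcal C$, while $P_+g-P_-g>2\epsilon$. Take $x$ independent of $y$. The two distributions then admit identical answers to all queries, but no estimate is accurate for both. $\square$

Many families have small capacity. In the following examples, weights and derivatives are polynomially bounded.

1. A family bounded by $K$ and parametrized in a $K'$-Lipschitz way by a subset of a ball of radius $K'\ge2$ in $\mathbb R^m$ has capacity $O(m\log(K'/\epsilon))$, by taking a net. This covers all smooth losses on $m$ outputs.
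2. The features of a perceptual loss $\|\Phi(p)-\Phi(y)\|^2$, with any frozen network $\Phi$, are combinations of $1$ and the coordinates of $\Phi$. The capacity is logarithmic in their number.
3. If $y$ takes $M$ values, indicators give $\operatorname{cap}_{M,0}\le\log_2M$ for every family bounded by $1$. Applied to each coordinate of our labels, this also covers the $\ell_1$ loss.
4. Each feature of a smooth discriminator with one hidden layer depends on the weights of a single neuron. Its capacity is nearly linear in the input dimension, whatever the width.

A superpolynomial advantage over all fixed losses therefore requires both a large label space and a deep discriminator.

### B. Vanishing Signal of a Fixed Loss

Put $L=2^{k/100}$. In the lower bounds, $k$ exceeds an absolute constant, $N,R\le L$, and the signs in $\theta^*$ are independent and uniform.

Under the target, each coordinate of $w$ lies in $\{\pm\pi/3,\pi\}$ modulo $2\pi$. For $0\le\rho<R$, define a reference distribution $\mathcal Q_\rho$ as follows. Draw $x$ as usual and draw $u\in\mathbb Z_N^k$ uniformly and independently. Compute $w_0,\dots,w_\rho$ by (1). Draw the coordinates of $\bar w=(w_{\rho+1},\dots,w_R)$ independently and uniformly from $\{\pm\pi/3,\pi\}$, and assemble $y$ as usual. This distribution depends only on $c^*,A_1^*,\dots,A_{\rho+1}^*$.

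**Theorem 3.2.** *Fix $c^*,A_1^*,\dots,A_\rho^*$ and a dictionary $\mathcal D$ of size at most $2^b$, where $b=2^{-15}N$. There is a function $\Delta$ of the remaining tables, with $\mathbb E\Delta\le L^{-20}$, such that*
$$\mathbb E_{s^*}(\mathcal Pq-\mathcal Q_\rho q)^2\le\Delta$$
*simultaneously for all $q(x,y)=\sum_{h\in\mathcal D}a_h(x)h(y)$ with $\sum_h|a_h(x)|\le1$.*

*Proof.* Given $x$ and the column $A_{\rho+1}^*\phi(t)$, the label is the same function of $(u,\bar w)$ under both distributions. Write $h(y)=h_x(u,\bar w)$. Using uniform averages, define
$$h_x^{(1)}=h_x-\mathbb E_{\bar w}h_x,\qquad h_x^{(2)}=\mathbb E_{\bar w}h_x-\mathbb E_{u,\bar w}h_x .$$
Both are bounded by $2$. Evaluating them at the true $(u,\bar w)$ gives
$$\mathcal Pq-\mathcal Q_\rho q=\mathbb E_x\sum_ha_h(x)\big(h_x^{(1)}+h_x^{(2)}\big).$$
For independent inputs $x,\tilde x$ and $h,\tilde h\in\mathcal D$, put $Z_j=\mathbb E_{s^*}[h_x^{(j)}\tilde h_{\tilde x}^{(j)}]$. Expanding the squares of the two parts shows that we may take
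$$\Delta=2\,\mathbb E_{x,\tilde x}\Big[\max_{h,\tilde h}|Z_1|+\max_{h,\tilde h}|Z_2|\Big].$$

*The vectors $u$ are nearly uniform.* For fixed $x,\tilde x$, let $\mu$ be the law of $(u,\tilde u)\in\mathbb Z_N^{2k}$ as $s^*$ varies. Distinct sign vectors are distinct modulo $N$, so two distinct filters give the same $(u,\tilde u)$ with probability $N^{-2k}$ over the inputs. Hence
$$\mathbb E_{x,\tilde x}\sum_v\big(\mu(v)-N^{-2k}\big)^2\le2^{-n}\le N^{-7k}.$$
Outside a set of input pairs of probability $N^{-k}$, we therefore have $|\mu(v)-N^{-2k}|\le N^{-3k}$ for every $v$. Fix a pair with this property. Then $|Z_2|\le4N^{-k}$, since $Z_2$ would vanish if $\mu$ were uniform.

*A high moment of $Z_1$.* Let $\nu$ be the largest even integer such that $M=2\nu k$ satisfies $M+2\le2^{-10}N$. Since $N\ge2^{14}k$, we have $M\ge2^{-11}N$, and so $2b/\nu\le k/4$.

Expand $Z_1^\nu$ using $\nu$ independent filters. This gives a product of $2\nu$ factors, each with its own vector in $\mathbb Z_N^k$. The joint law of the $M$ entries of these vectors is at most $2^\nu$ times the uniform law. Call an entry *fresh* if its value differs from $t$, from $\tilde t$, and from all other entries. Call a factor *good* if it has at least $k/2$ fresh entries.

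Condition on the filters and on all table columns not indexed by fresh entries. The $2\nu$ factors are then independent. In each of them, $u$ and $w_0,\dots,w_\rho$ are fixed. In a good factor, the coordinates of $\bar w$ are independent, and each is a shifted sum of at least $k/2$ independent uniform terms $\pm\pi/3$. The two nontrivial Fourier coefficients of its law on three points have modulus at most $2^{-k/2}$. Thus $\bar w$ is within $\ell_1$ distance $2nR\,2^{-k/2}$ of uniform, and the conditional mean of the factor is at most this number in absolute value.

If at least $\nu$ factors are good, the conditional mean of the product is consequently at most $(4nR\,2^{-k/2})^\nu$ in absolute value.

Otherwise, more than $\nu k/2$ entries are not fresh. At least $\nu k/4=M/8$ entries then repeat $t$, $\tilde t$ or an earlier entry. Under the uniform law this has probability at most
$$2^M\big((M+2)/N\big)^{M/8}\le2^{-M/4}=2^{-\nu k/2}.$$
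The product is always bounded by $4^\nu$. Taking expectation over the remaining tables,
$$\mathbb EZ_1^\nu\le(4nR\,2^{-k/2})^\nu+(8\cdot2^{-k/2})^\nu\le(12nR\,2^{-k/2})^\nu .$$
There are at most $2^{2b}$ pairs $(h,\tilde h)$, so
$$\mathbb E\max|Z_1|\le2^{2b/\nu}\cdot12nR\,2^{-k/2}\le12nR\,2^{-k/4}.$$
Including the exceptional input pairs gives $\mathbb E\Delta\le24nR\,2^{-k/4}+24N^{-k}$. Since $R\le L$ and $n=O(k^2)$, this is at most $L^{-20}$ for large $k$. $\square$

The coefficients $a_h(x)$ may depend on all the tables. Even a network that has learned every table cannot pass enough of that knowledge to a loss chosen beforehand.

### C. Restoring the Signal With Adversarial Features

A discriminator applies its weights directly to the label, so it can remove a mask once it has learned the table. Put
$$\Gamma(\vartheta,\psi)=\mathbb E\,g_\psi(f_\theta(x))=\mathbb E\sum_{r,i}\cos\big(W(t,u)(\vartheta-\psi)\big)_{r,i},\qquad u=z+\tfrac3\pi Xs.\tag{2}$$
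Let $\xi=\psi-\vartheta^*$ have blocks $\xi_1,\dots,\xi_{R+1}$, where the last block is regarded as a table with one column. Set $\beta_r=\|\xi_r\|_\infty$, $\beta_0=0$ and $\beta=\max_r\beta_r$.

**Theorem 3.3.** *Suppose $\beta\le\pi/2$ and $0<\eta'\le1/(k+1)$. The step $\psi^+=\psi+\eta'\nabla_\psi\Gamma(\vartheta^*,\psi)$ satisfies*
$$\beta_r^+\le\Big(1-\frac{\eta'}{4N}\mathbf 1\{\beta_{r-1}\le k^{-1/2}\}\Big)\beta_r,\qquad 1\le r\le R+1.$$

*Proof.* The $n$ rows decouple, so fix one. Let $\chi_r$ be the mean of $e^{\mathrm i\xi_r(a)}$ over the columns $a$, with $\chi_0=1$. On real data, $t,u_1,\dots,u_k$ are independent and uniform on $\mathbb Z_N$. The signs in (1) alternate, so this row contributes
$$\sum_{r=0}^R|\chi_r|^k\operatorname{Re}\chi_{r+1}$$
to $\Gamma(\vartheta^*,\psi)$. If block $r$ has $N_r\le N$ columns, differentiation gives
$$\xi_r^+(a)=\xi_r(a)-\frac{\eta'}{N_r}\Big[|\chi_{r-1}|^k\sin\xi_r(a)+\frac{\kappa_r}{N_r}\sum_{a'}\sin\big(\xi_r(a)-\xi_r(a')\big)\Big].$$
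Here $\kappa_r=k|\chi_r|^{k-2}\operatorname{Re}\chi_{r+1}\in[0,k]$ for $r\le R$, and $\kappa_{R+1}=0$.

Write $\sin v=v\operatorname{sinc}v$, and note that $0\le\operatorname{sinc}v\le1$ for $|v|\le\pi$. The update then expresses $\xi_r^+(a)$ as a nonnegative combination of the old entries, with total weight
$$1-\frac{\eta'}{N_r}|\chi_{r-1}|^k\operatorname{sinc}\xi_r(a).$$
We have $\operatorname{sinc}\xi_r(a)\ge2/\pi$. If $\beta_{r-1}\le k^{-1/2}$, then also $|\chi_{r-1}|^k\ge\cos^k\beta_{r-1}\ge1/2$. $\square$

Each table, once learned, makes the next block contract. The later blocks never increase the maximum error of the earlier ones.

## IV. Adversarial Features Can Be Exponentially Better Than Sole Supervision

### A. Expected Risk of Sole Supervision

**Definition 4.1.** A loss is *regular* if $\Omega$ lies in the ball of radius $2^k$, $\|\nabla_p\ell\|\le L$, and $\nabla_p\ell(\cdot\,;y)$ is $2^k$-Lipschitz. It need not be convex or efficiently computable. An *$R$-stage learner* uses at most $R$ losses, or feature families, in succession. It may design each one using everything it has observed so far.

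**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let an $R$-stage learner make at most $L=2^{k/100}$ queries, either*

- *in model (A), with tolerance $1/L$ and families satisfying $\operatorname{cap}_{L,L^{-2}}\le2^{-15}N$; or*
- *in model (B), with $\|J(x)\|\le2^k$ and regular losses satisfying $m^2k\le c_0N$.*

*In model (A), let the valid answers be chosen adversarially. Then the output $\hat f$ satisfies*
$$\mathbb E|\hat f_j(x)-y_j|^2\ge1-1/L$$
*for every coordinate $j$ outside $e(t)$ and $e^{\mathrm iw_0}$. In particular, $\mathbb E\,\mathscr R(\hat f)\ge2/3-1/L$.*

*Proof.* Number the stages $\rho=0,\dots,R-1$. Define a *reference run* by answering stage $\rho$ from $\mathcal Q_\rho$ instead of $\mathcal P$, using exact expectations in model (A).

In this run, everything before stage $\rho$ depends on the target only through $c^*,A_1^*,\dots,A_\rho^*$. Theorem 3.2 therefore applies conditionally to any dictionary of size at most $2^b$ determined at the start of that stage. It gives a variable $\Delta_\rho$, which we set to zero if the stage is never reached. The whole reference run is independent of $s^*$, given $c^*$ and the tables. Hence, at any step, a query $q$ of the form in Theorem 3.2 over the current dictionary satisfies
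$$\mathbb E|\mathcal Pq-\mathcal Q_\rho q|\le\Big(\sum_{\rho'}\mathbb E\Delta_{\rho'}\Big)^{1/2}\le L^{-9}.\tag{3}$$
We show that the real and reference runs can be coupled to differ with probability at most $5L^{-2}$.

*Model (A).* Give the reference answer whenever it is valid, and the true expectation otherwise. Each query is within $L^{-2}$ of $Lq$ for some $q$ as in (3). The reference answer is thus valid unless $|\mathcal Pq-\mathcal Q_\rho q|>1/(2L^2)$. This has probability at most $2L^{-7}$. Sum over the $L$ steps.

*Model (B).* Let $G(x,y)$ be the clipped gradient. Given $(x,y)$, the observation $\omega$ has density
$$q_\omega(x,y)=\exp\big(\langle\omega,G\rangle-\|G\|^2/2\big)$$
relative to $\mathcal N(0,I)$. For a common history, the total variation distance between the two observation laws is $\frac12\mathbb E_\omega|\mathcal Pq_\omega-\mathcal Q_\rho q_\omega|$, where $\omega\sim\mathcal N(0,I)$. Truncate by setting
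$$\tilde q_\omega=\min(q_\omega,L^3)\,\mathbf 1\{\|J(x)\omega\|\le4^k\sqrt m\}.$$
We have $\mathbb E_\omega q_\omega^2\le\exp(1)$. Under $\mathcal N(G,I)$, we also have $\mathbb E\|J\omega\|^2\le4^k(m+1)$. So for every $(x,y)$,
$$\mathbb E_\omega(q_\omega-\tilde q_\omega)\le\exp(1)L^{-3}+2\cdot4^{-k}\le3L^{-3}.$$

Put $v=J(x)\omega$, $S=J(x)J(x)^\top$ and $a=\nabla_p\ell(p(x);y)$. As a function of $y$, the truncated density is either zero or
$$\min\left\{L^3,\ \exp\left(\frac{\langle v,a\rangle}{\sqrt{\max(1,a^\top Sa)}}-\frac{\min(1,a^\top Sa)}2\right)\right\}.$$
This family is parametrized by the $O(m^2)$ numbers $(p,v,S)$. Their magnitudes and the Lipschitz constant are $2^{O(k)}$. A net gives $\operatorname{cap}_{L^3,L^{-3}}=O(m^2k)\le2^{-15}N$ for small enough $c_0$, with a dictionary that depends only on the loss.

By (3), the expected total variation distance at one step is at most $\frac12(L^{-6}+2L^{-3}+6L^{-3})\le5L^{-3}$. Coupling step by step gives the claimed bound.

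*The output.* Project $\hat f_j$ onto the unit disc, which cannot increase its error. Under $\mathcal Q_0$, we have $\mathbb E[y_j\mid x]=0$. Apply Theorem 3.2 with $\rho=0$ and the dictionary $\{\operatorname{Re}y_j,\operatorname{Im}y_j\}$. For the output of the reference run, evaluated on true labels, it gives
$$\mathbb E\operatorname{Re}\big(\overline{\hat f_j(x)}\,y_j\big)\le2L^{-10}.$$
For the real run, the bound increases by at most $10L^{-2}$. Since $|y_j|=1$, the coordinate bound follows. Only $n+1\le D/3$ coordinates were excluded, which gives the bound on the risk. $\square$

On the coordinates covered by the theorem, including the entire head, the learner does essentially no better than predicting zero.

### B. Rate of Convergence With Adversarial Features

**Definition 4.2.** *Augmented training* starts at $\theta=0$, $\psi=0$ and takes simultaneous gradient steps on the objectives
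$$\min_\theta\ \lambda\mathscr R(f_\theta)-\mathbb E\,g_\psi(f_\theta(x)),\qquad\min_\psi\ \mathbb E\,g_\psi(f_\theta(x))-\mathbb E\,g_\psi(y).$$
These are the objectives of [1] with a scaled squared loss. The step sizes are $\eta=(k+1)^{-2}$ for $\theta$ and $\lambda\eta$ for $\psi$. Each gradient may carry an arbitrary error of norm at most $\tau$.

**Theorem 4.2.** *There are $\lambda=1/\mathrm{poly}(k,N,R)$ and $C=\mathrm{poly}(k,N,R)$ such that, for every target $\theta^*$ and every $\tau\le1/C$, augmented training satisfies*
$$\mathscr R(f_{\theta_T})\le C\big(e^{-T/C}+\tau\big)\qquad\text{for all }T\ge0.$$

*Proof.* Put $\delta=\vartheta-\psi$ and $d=\|\delta\|$. We will show that the iterates remain in the region
$$\beta\le\pi/2,\qquad d\le1,\qquad\|c\|_\infty\le2.$$

*Estimates in this region.* From (1), $\|W\|\le k+1$ and $\|\partial_{u_j}W\|\le\pi$. For every real filter $s$, the variables $u_j$ are identically distributed and independent of $t$. The alternating sum in (1) therefore has mean zero given $t$. Jensen's inequality gives $\mathbb E\|Wv\|^2\ge\|v\|^2/N$ for all $v$. Thus $H=\mathbb E\,W^\top W$ satisfies
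$$I/N\preceq H\preceq(k+1)^2I.$$

By (2), $\nabla_\psi\Gamma(\vartheta,\psi)=\mathbb E\,W^\top\sin(W\delta)$. The gradient in $\vartheta$ is the negative of this, plus the following contribution through $u$ in the $s$ block:
$$-\frac3\pi\,\mathbb E\sum_jX_j\big\langle\sin(W\delta),(\partial_{u_j}W)\delta\big\rangle .$$
Here $X_j$ is the $j$th row of $X$. This contribution is at most a polynomial times $d^2$. So is the error made by replacing $\sin(W\delta)$ with $W\delta$.

The risk is an average of terms $2-2\cos\Theta$ and $c_i^2+1-2c_ic_i^*\cos\Theta$, where $\Theta$ is the difference between a generated phase and its target. The phases have polynomially bounded gradients on $\|\vartheta\|_\infty\le4$, so $|\Theta|$ is at most a polynomial times $\beta+d$. We can therefore fix a polynomial $\Lambda\ge1$ such that, throughout the region,
$$\|\nabla_\vartheta\Gamma(\vartheta,\psi)+H\delta\|\le\Lambda d^2,\qquad\|\nabla_\psi\Gamma(\vartheta,\psi)\|\le\Lambda d,$$
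$$\|\nabla_\vartheta\mathscr R\|+\|\nabla_\psi\Gamma(\vartheta^*,\psi)\|+\|\nabla_\psi\Gamma(\vartheta,\psi)\|\le\Lambda(\beta+d),$$
$$\mathscr R\le\Lambda\big(\beta+d+\|c-c^*\|_\infty\big).\tag{4}$$
Likewise, with $\sigma_i=\mathbb E\cos\Theta$ for the $i$th head phase,
$$\partial_{c_i}\mathscr R=\tfrac2D(c_i-c_i^*\sigma_i),\qquad|\sigma_i|\le1,\qquad1-\sigma_i\le\Lambda(\beta+d).\tag{5}$$

*One iteration.* Set
$$\lambda=\frac1{200kRN^2\Lambda^2},\qquad\gamma=\frac{\lambda\eta}{4N},$$
and assume $\tau\le\lambda/D$. Subtracting the two updates gives
$$d^+\le(1-\eta/N)d+\eta\Lambda d^2+\eta\lambda\Lambda(\beta+d)+2\eta\tau .$$
Whenever $d\le\bar d:=8N\Lambda\lambda$, both $\Lambda d$ and $\lambda\Lambda$ are at most $1/(4N)$, and so
$$d^+\le\Big(1-\frac\eta{2N}\Big)d+\eta(\lambda\Lambda\beta+2\tau).\tag{6}$$
Theorem 3.3 with $\eta'=\lambda\eta$ gives
$$\beta_r^+\le\big(1-\gamma\mathbf 1\{\beta_{r-1}\le k^{-1/2}\}\big)\beta_r+\lambda\eta(\Lambda d+\tau).\tag{7}$$
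The discriminator does not read the head. By (5), with $\gamma_c=2\eta\lambda/D$,
$$\big|c_i^+-(1-\gamma_c)c_i-\gamma_cc_i^*\sigma_i\big|\le\eta\tau.\tag{8}$$

Since $\beta\le2$ and $\tau\le\lambda$, inequality (6) preserves $d\le\bar d$. Since $\eta\tau\le\gamma_c$, inequality (8) preserves $\|c\|_\infty\le2$. The additive term in (7) is then at most $\gamma\epsilon_0$, where
$$\epsilon_0=36N^2\Lambda^2\lambda=\frac{0.18}{kR}.$$

*The blocks are learned in order.* Initially $d=0$ and $\beta_r=\pi/3$ for $r\ge1$. Let $T_1=\lceil\gamma^{-1}\ln(4\sqrt k)\rceil$, so that $\gamma T_1\le2k$. We claim, by induction on the iteration count, that $\beta_r\le\pi/2$ always, and that $\beta_r\le k^{-1/2}$ from iteration $rT_1$ on.

Up to iteration $(r-1)T_1$, inequality (7) gives
$$\beta_r\le\pi/3+RT_1\gamma\epsilon_0\le\pi/3+0.36<\pi/2.$$
From then on, the indicator in (7) equals one, so $\beta_r^+\le(1-\gamma)\beta_r+\gamma\epsilon_0$. This preserves $\beta_r\le\pi/2$. After $T_1$ or more such steps,
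$$\beta_r\le\frac{\pi}{8\sqrt k}+\epsilon_0\le k^{-1/2}.$$
The claim follows, and the iterates never leave the region.

*Linear convergence.* From iteration $(R+1)T_1$ on, all indicators equal one. Put $V=\beta+d/(8N\Lambda)$. Combining (6) and (7), and using $\lambda\le1/(32N^2\Lambda^2)$,
$$V^+\le\Big(1-\frac\gamma2\Big)\beta+\Big(1-\frac\eta{4N}\Big)\frac d{8N\Lambda}+\eta\tau\le\Big(1-\frac\gamma2\Big)V+\eta\tau.$$
By (5) and (8),
$$\|c^+-c^*\|_\infty\le(1-\gamma_c)\|c-c^*\|_\infty+\gamma_c\Lambda(\beta+d)+\eta\tau.$$
The quantities $1/\gamma$, $1/\gamma_c$ and $(R+1)T_1$ are polynomially bounded. Iterating these two inequalities and applying (4) proves the theorem. $\square$

The theorem also covers sampled gradients, clipped and perturbed as in model (B). Sample gradients are polynomially bounded in the invariant region, so a polynomial clipping level is never active. A batch size of $\mathrm{poly}(k,N,R)\,\tau^{-2}\log(2T/\alpha)$ keeps the errors below $\tau$ for $T$ iterations, with probability $1-\alpha$.

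### C. The Separations

**Theorem 4.3.** *Fix an integer $a\ge1$. For large even $k$, put $R=k^a$ and choose a prime $N=\mathrm{poly}(k)$ with $N\ge k^2(2D)^{2a}$. Then the following hold.*

*(i) For every target, augmented training reaches risk $\varepsilon$ in $\mathrm{poly}(k)\log(2/\varepsilon)$ iterations. With noisy sample gradients, it does so with probability $0.99$ using $\mathrm{poly}(k,1/\varepsilon)$ samples.*

*(ii) In either model of Theorem 4.1, sole supervision has expected risk at least $1/2$ after $2^{k/100}$ queries. This holds for any architecture, any optimizer, and up to $k^a$ successively designed regular losses on at most $(2D)^a$ outputs. In model (A), it also holds for the $\ell_1$ and perceptual losses of Section III-A, and after adding a one-hidden-layer discriminator of any width as described there.*

*(iii) A learner that uses only the marginal laws of $x$ and $y$, as purely adversarial unconditional training does, has expected squared error at least $1$ on each head coordinate.*

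*(iv) Fix $c^*=(1,\dots,1)$ and delete $e^{\mathrm iw_R}$ from the label. Augmented training with a conditional discriminator still satisfies (i). In contrast, one fixed regular loss as in (ii), combined with any unconditional discriminator, leaves expected squared error at least $1-1/L$ on each head coordinate.*

*Proof.* The prime exists by Bertrand's postulate, since $D=O(Rk\log N)$. Part (i) follows from Theorem 4.2.

For (ii), we have $m^2k=o(N)$. By the examples in Section III-A, each listed family has capacity $o(N)$, and taking the union of two dictionaries adds at most one bit. Theorem 4.1 applies.

For (iii), the vector $\zeta$ is symmetric and appears only in the head. The law of $y$ is therefore independent of $c^*$. Averaging over $c_i^*=\pm1$ makes the squared error equal to $1$ plus the squared modulus of the prediction.

For (iv), freeze $c=(1,\dots,1)$ in the generator. A conditional discriminator recovers $e^{\mathrm iw_R}$ by multiplying the head by $\bar\zeta$. The function $\Gamma$ is unchanged, and the proof of Theorem 4.2 applies without the update of $c$.

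On the other hand, the law of the reduced label depends only on the tables, since $u$ is uniform and the head is uniform and independent of the rest. Reveal all the tables after the loss has been fixed. The learner can then simulate any unconditional discriminator. The proof of Theorem 4.1 applies with $\rho=0$ throughout, because Theorem 3.2 allows the queries to depend on every table. $\square$

On the head of the original task, neither term of the objective is useful alone, while their sum learns the target. The discriminator learns the tables and the filter, and the generator follows it. The supervised loss then determines the signs that the label distribution cannot reveal.

The order of quantifiers cannot be reversed. By Theorem 3.1(i), a loss with enough prediction coordinates to encode the whole discriminator can simulate it. For $R=1$ the threshold is nearly sharp: capacity $2^{-15}N$ fails, whereas our discriminator has $O(kN\log N)$ parameters and $N$ may be an arbitrarily large power of $k$.

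## V. Conclusion

Supervised learning with adversarial features can be exponentially better than sole supervision, in both risk and training time. The advantage survives changes of architecture, optimizer and loss. It arises because a discriminator can apply everything it has learned directly to the label, whereas a fixed loss receives only a prediction. For small label spaces and shallow discriminators, a fixed loss matches the discriminator up to polynomial factors in queries and precision.

The task and the successful networks are constructed for the proof, and we do not claim that natural images have this structure. The lower bound shows that features of large capacity must be applied to the label. It does not exclude other ways of obtaining them, such as teacher forcing. Whether generic, randomly initialized networks exhibit the same separation remains open.
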